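# The Highest Breakdown Point of the First Principal Component

Claude

*Autonomous unpublished manuscript*

We determine how much contamination the direction of the first principal component can withstand. A functional is said to break down when contamination can leave it undefined or bring it arbitrarily close to a right angle with the true direction. Consider Huber contamination of a unimodal elliptical distribution with known center and leading eigenvalues $\lambda_1>\lambda_2$. We prove that the highest breakdown point of an orthogonally equivariant functional is exactly

$$1-\frac{\pi}{4\arctan\sqrt{\lambda_1/\lambda_2}},$$

whatever the dimension and the radial density. A single continuous, Fisher consistent functional attains this value at all such distributions. With high probability, its sample version resists the same fraction of added outliers up to $O(\sqrt{p/n})$. For principal subspaces of higher dimension, the optimum is determined within a factor $\sqrt2$. In comparison, the first component of the MM functional has breakdown point at most $1/p$ at normal distributions in dimension $p\ge3$, through loss of uniqueness.

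KEY WORDS: Breakdown point; Data depth; Maximum bias; MM estimators; Principal components.

## 1. INTRODUCTION

A common way to protect principal components analysis (PCA) against outliers is to take the eigenvectors of a scatter estimator with a high breakdown point (Croux and Haesbroeck 2000). Salibián-Barrera, Van Aelst, and Willems (2006) developed this approach, together with bootstrap inference, for the MM estimators of Tatsuoka and Tyler (2000). The breakdown point of a scatter estimator, however, only says when its eigenvalues can explode or vanish. It gives no guarantee about the directions, which are the main output of PCA. Salibián-Barrera et al. left the breakdown of the directions aside because their parameter space is bounded. They referred to Davies and Gather (2005), who traced the known nontrivial breakdown bounds to groups that can move a parameter arbitrarily far.

Breakdown results for PCA have accordingly concerned eigenvalues (Li and Chen 1985; Schmitt and Vakili 2016; Leyder, Raymaekers, and Verdonck 2024) or explained variance (Xu, Caramanis, and Mannor 2013). For the directions themselves, Chen, Gao, and Ren (2018) used matrix depth to obtain optimal error rates under contamination. Such rates hold up to constants, and so do not locate the point at which a component is lost. To our knowledge, there is no analog for a principal direction of the attained breakdown bound that Davies (1987) gave for scatter matrices.

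This article gives that analog for the first component, at unimodal elliptical distributions with known center. The upper bound rests on a comparison of two distributions, in the manner of Donoho and Liu (1988) and He and Simpson (1993). The main work is to attain it. A contaminated distribution can be compatible with many different first components, and a single direction must be extracted from them equivariantly and continuously. We introduce a depth for directions and prove that, for an arbitrary distribution, the directions of depth greater than 1 can be signed so that all their inner products are positive. A Perron–Frobenius argument then produces the estimator.

Section 2 defines breakdown and gives the upper bound. Section 3 constructs the optimal functional, and Section 4 treats MM estimators. Section 5 contains a numerical illustration and Section 6 concludes. Proofs are collected in the Appendix.

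## 2. BREAKDOWN OF PRINCIPAL COMPONENTS

### 2.1 Definition

Let $p\ge2$, and let $\nu$ be the uniform distribution on the unit sphere of $\mathbb R^p$. The center is assumed known and is placed at the origin. We call $F$ *elliptical* if it is the law of $R\,\Sigma^{1/2}z$, where $\Sigma$ is positive definite, $z\sim\nu$, and $R>0$ is independent of $z$. No moments are required. We call $F$ *unimodal* if, in addition, it has a density $g(x^\top\Sigma^{-1}x)$ with $g$ nonincreasing.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_1,\dots,v_p$. Whenever the subspace $U_k(F)=\operatorname{span}(v_1,\dots,v_k)$ is considered, we assume $\lambda_k>\lambda_{k+1}$. Put

$$s_k=\sqrt{\frac{\lambda_k}{\lambda_{k+1}}},\qquad \gamma_k=\frac{\lambda_k-\lambda_{k+1}}{2\sqrt{\lambda_k\lambda_{k+1}}},\qquad \epsilon_k=1-\frac{\pi}{4\arctan s_k}. \tag{1}$$

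These quantities are related by

$$\frac1{1-\epsilon_k}=\frac4\pi\arctan s_k=1+\frac2\pi\arctan\gamma_k. \tag{2}$$

A *PCA functional of order $k$* maps distributions in some domain to $k$-dimensional subspaces. For example, the leading eigenspace of a scatter functional is defined where its $k$th and $(k+1)$st eigenvalues differ. The functional is *orthogonally equivariant* if its domain is invariant under orthogonal maps and it commutes with them.

Write $\angle(U,U')\in[0,\pi/2]$ for the largest principal angle between two subspaces. Let $\mathcal N_\epsilon(F)$ be the set of all mixtures $(1-\epsilon)F+\epsilon H$, with $H$ an arbitrary distribution.

**Definition 1.** The maximum bias and the breakdown point of $T$ at $F$ are

$$B(T,F,\epsilon)=\sup_{G\in\mathcal N_\epsilon(F)}\angle\big(T(G),U_k(F)\big),\qquad \epsilon^*(T,F)=\inf\{\epsilon:B(T,F,\epsilon)=\pi/2\},$$

where the angle is set to $\pi/2$ if $T(G)$ is undefined.

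Thus PCA based on a scatter functional breaks down, at the latest, when outliers can make the two relevant eigenvalues coincide. At that point the subspace is no longer determined, and the differentiability behind asymptotic and bootstrap inference is lost.

### 2.2 Upper Bound

**Theorem 1.** Let $F$ be unimodal elliptical, and let $T$ be a PCA functional of order $k$.

(a) If $T$ is orthogonally equivariant, then $\epsilon^*(T,F)\le\epsilon_k$.

(b) If $T$ is continuous in total variation on its domain, then $\epsilon^*(T,F')\le\epsilon_k$ for some rotation $F'$ of $F$.

(c) For any $T$ and any $\epsilon\le\epsilon_k$, some rotation $F'$ of $F$ satisfies

$$B(T,F',\epsilon)\ge\frac12\arcsin\left(\frac1{\gamma_k}\tan\frac{\pi\epsilon}{2(1-\epsilon)}\right). \tag{3}$$

Part (b) assumes no equivariance. Its proof uses a topological obstruction of the kind known from social choice (Chichilnisky 1980).

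**Remark 1.** A rule that is neither equivariant nor continuous may avoid exact right angles by breaking ties arbitrarily, and (a) and (b) do not cover it. By (c), its maximum bias at $\epsilon_k$ is still at least $45^\circ$ at some rotation of $F$.

## 3. PRINCIPAL COMPONENTS ANALYSIS BASED ON DOMINANT DIRECTIONS

### 3.1 Depth of a Direction

A natural requirement on a first component $v$ is that, for each unit vector $w\perp v$, a majority of the data satisfy $|v^\top x|>|w^\top x|$. This requirement is too weak. If the data are spread equally over three lines in the plane at angles of $60^\circ$, then all three bisectors meet it, and symmetry forbids a choice among them. We therefore test $v$ on a larger family of sets.

For nonzero vectors $a_0,a_1,a_2$, define the open double cone

$$C(a_0,a_1,a_2)=\{x:\ a_0^\top x,\ a_1^\top x,\ a_2^\top x\ \text{are all positive or all negative}\}. \tag{4}$$

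**Definition 2.** Let $v,a_0,a_1,a_2$ be unit vectors. The cone $C=C(a_0,a_1,a_2)$ is a *$v$-cell* if $\nu(C)\ge1/4$ and there are $\beta_0,\beta_1,\beta_2\ge0$ such that

(C1) $v=\beta_0a_0+\beta_1a_1+\beta_2a_2$, and $a_j^\top v\ge0$ for $j=0,1,2$;

(C2) $\beta_0\,a_0^\top v=1/2$ and $a_0^\top v\le1/\sqrt2$.

The *depth* of $v$ at a distribution $G$ is

$$D(v,G)=\inf\{G(C)/\nu(C):\ C\text{ is a }v\text{-cell}\}.$$

We call $v$ *dominant* for $G$ if $D(v,G)>1$.

Clearly $D(-v,G)=D(v,G)$. For a unit vector $w\perp v$, the set $\{|v^\top x|>|w^\top x|\}$ is a $v$-cell: take $a_0=(v+w)/\sqrt2$ and $a_1=a_2=(v-w)/\sqrt2$. Dominance therefore implies the majority requirement. Like the shape depth of Paindaveine and Van Bever (2019), $D$ uses only the directions of the observations.

The next result shows that the additional cells cost nothing at the model.

**Theorem 2.** If $F$ is elliptical with $\lambda_1>\lambda_2$, then $D(v_1,F)=1/(1-\epsilon_1)$.

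Hence $v_1$ stays dominant under any contamination of size less than $\epsilon_1$. The additional cells are nevertheless enough to exclude every configuration like the three bisectors.

**Theorem 3.** Let $G$ be any distribution on $\mathbb R^p$. If $u_1,u_2,u_3$ are dominant for $G$, then

$$(u_1^\top u_2)(u_2^\top u_3)(u_3^\top u_1)>0.$$

The proof shows that when the product is negative, the sphere can be tiled by a $u_1$-cell, a $u_2$-cell, and a $u_3$-cell. No distribution can give each tile more than its uniform share.

### 3.2 Breakdown Point

We now average the dominant directions. To control the bias, we favor those that do well in pairwise majority comparisons, following the maximin rule of Simpson (1969). For orthonormal $v,w$ and $0\le\theta\le\pi/2$, let

$$L(v,w,\theta)=\Big\{x:\ \big(v\cos\tfrac\theta2+w\sin\tfrac\theta2\big)^\top x\cdot\big(v\sin\tfrac\theta2-w\cos\tfrac\theta2\big)^\top x>0\Big\}.$$

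For $\theta>0$ this is the set $\{|v^\top x|>|u^\top x|\}$ with $u=v\cos\theta+w\sin\theta$. Put $S(v,G)=\inf_{w,\theta}G(L(v,w,\theta))$.

**Definition 3.** Fix $\delta\in(0,1)$, and let

$$J(v,G)=\min\Big\{1,\frac{(D(v,G)-1)_+}{\delta}\Big\}\,\big(1+S(v,G)\big),$$

$$V(G)=\int\Big(J(v,G)-(1-\delta)\sup_uJ(u,G)\Big)_+\,vv^\top\,d\nu(v).$$

If $G$ has a dominant direction, then $T_\delta(G)$ is the eigenspace of the largest eigenvalue of $V(G)$.

The constant $\delta$ enters only the error bound below and can be taken arbitrarily small. Let $\|G-G'\|$ be the supremum of $|G(C)-G'(C)|$ over all cones (4). It is at most the total variation distance.

**Theorem 4.** For every $\delta\in(0,1)$ the following hold.

(a) $T_\delta(G)$ is one-dimensional whenever it is defined. The functional is orthogonally equivariant. With respect to $\|\cdot\|$, its domain is open and it is continuous.

(b) At every elliptical $F$ with $\lambda_1>\lambda_2$, we have $T_\delta(F)=U_1(F)$ and $\epsilon^*(T_\delta,F)\ge\epsilon_1$. If $F$ is also unimodal, then

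$$\epsilon^*(T_\delta,F)=\max_T\epsilon^*(T,F)=1-\frac{\pi}{4\arctan\sqrt{\lambda_1/\lambda_2}},$$

where the maximum is over all orthogonally equivariant functionals of order 1.

(c) Let $F$ be elliptical with $\lambda_1>\lambda_2$, and let $G=(1-\epsilon)F'+\epsilon H$ with $\|F'-F\|\le\Delta$. If $\epsilon+4\Delta<\epsilon_1$, then $T_\delta(G)$ is defined and the angle $\theta=\angle(T_\delta(G),U_1(F))$ is less than $\pi/2$. If $\epsilon+4\Delta+\delta\le\epsilon_1$, then

$$\arctan(\gamma_1\sin\theta)\le\pi\left(\frac{\epsilon+2\delta}{1-\epsilon}+2\Delta\right). \tag{5}$$

The functional uses no knowledge of $\Sigma$, of the radial distribution, or of $\epsilon$. For $\Delta=0$, $\epsilon\to0$, and $\delta=o(\epsilon)$, the bound on $\theta$ from (5) is asymptotically four times the lower bound (3), in every dimension.

**Remark 2.** If the center is unknown, then $T_\delta$ can be applied to the law of the difference of two independent observations. This law contains, with weight $(1-\epsilon)^2$, an elliptical distribution with the same shape as $F$. The resulting translation invariant functional has breakdown point at least $1-\sqrt{1-\epsilon_1}\ge\epsilon_1/2$. We do not claim that this is optimal.

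### 3.3 Finite Samples

**Corollary 1.** Let $x_1,\dots,x_n$ be a random sample from an elliptical $F$ with $\lambda_1>\lambda_2$. There is an absolute constant $K$ such that, for each $t>0$, the following holds with probability at least $1-e^{-t}$. For every $m$ and every choice of $m$ additional points, Theorem 4(c) applies to the empirical distribution $G$ of all $n+m$ points, with

$$\epsilon=\frac m{n+m},\qquad \Delta=K\sqrt{\frac{p+t}n}.$$

The added points may depend on the sample. The estimator thus resists any fraction of added outliers below $\epsilon_1-4\Delta$, which approaches the population optimum as $p/n\to0$. With $\delta=1/n$, the right side of (5) is of order $\epsilon+\sqrt{p/n}$, the order familiar from Chen et al. (2018).

### 3.4 Several Components

For $k\ge2$ we have no analog of Theorem 3. Pairwise comparisons alone come within a constant factor of the upper bound.

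**Theorem 5.** For each $1\le k<p$ there is an orthogonally equivariant functional $T$ of order $k$, continuous with respect to $\|\cdot\|$, with the following property. At every elliptical $F$ with $\lambda_k>\lambda_{k+1}$, we have $T(F)=U_k(F)$ and

$$\epsilon^*(T,F)\ge\underline\epsilon_k:=1-\Big(1+\frac2\pi\arctan\frac{\gamma_k}{\sqrt2}\Big)^{-1}\ge\frac{\epsilon_k}{\sqrt2}.$$

*Table 1. Bounds on the Highest Breakdown Point at Unimodal Elliptical Distributions*

| $\lambda_k/\lambda_{k+1}$ | 1.5 | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| Upper bound $\epsilon_k$ (attained for $k=1$) | .114 | .178 | .250 | .317 | .379 | .466 |
| Lower bound $\underline\epsilon_k$ (all $k$) | .084 | .135 | .198 | .264 | .334 | .451 |

## 4. BREAKDOWN OF PRINCIPAL COMPONENTS BASED ON MM ESTIMATORS

Let $\rho_0$ and $\rho_1$ be even, twice continuously differentiable functions that vanish at 0. Assume that $\rho_j$ increases strictly on $[0,c_j]$ and is constant thereafter, that $\rho_1\le\rho_0$, and that $\rho_1(\infty)=\rho_0(\infty)$. Write $d_W(x)=(x^\top W^{-1}x)^{1/2}$.

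With the center held at the origin, the 50% breakdown S functional minimizes $\det W$ subject to $\int\rho_0(d_W)\,dG=\rho_0(\infty)/2$. An MM solution minimizes $\int\rho_1(d_W)\,dG$ among the positive definite matrices with this minimal determinant. Let $T_{\rm MM}(G)$ be defined when all MM solutions have the same one-dimensional leading eigenspace.

**Theorem 6.** Let $p\ge3$ and $F=N(0,\Sigma)$ with $\lambda_1>\lambda_2$. For every $\epsilon\in(1/p,1/2)$, some point mass contamination of size $\epsilon$ gives two MM solutions with different first eigenvectors. Hence $\epsilon^*(T_{\rm MM},F)\le1/p$.

The proof uses the trace argument by which Maronna (1976) bounded the breakdown point of monotone M estimators. The MM functional keeps its eigenvalues bounded beyond $1/p$, but only by jumping between solutions. Theorem 6 asserts a loss of uniqueness and does not say that a right angle is reached. It matters for inference because the bootstrap theory of Salibián-Barrera et al. (2006) presupposes that the estimator has a limit.

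**Remark 3.** Spherical PCA (Locantore et al. 1999) uses the matrix $E[xx^\top/\|x\|^2]$ and also deteriorates with the dimension. If $\Sigma=\operatorname{diag}(r,1,\dots,1)$ with $r>1$, then the largest eigenvalue of this matrix is at most $r/p$. A point mass at $v_2$ of size at most $r/p$ therefore produces a tie.

## 5. EXAMPLE

For the forged Swiss bank notes, Salibián-Barrera et al. (2006) reported the shape eigenvalues 10.25, 1.94, 1.05, .51, .39, and .24, and flagged 15% of the observations as outliers. Treating these eigenvalues as those of a unimodal elliptical population gives

$$(\epsilon_1,\dots,\epsilon_5)=(.323,\ .161,\ .184,\ .078,\ .133).$$

With the center known, the first component can be protected against up to 32% contamination. Under normality, Theorem 6 limits the MM functional to about 17%. The subspaces of dimensions four and five cannot be protected by any equivariant method against 15% of unfavorably placed outliers.

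The simulation design of the same article has eigenvalues 7.92, 2.41, .59, .35, and .25, which give the bounds .264, .293, .141, and .096. The good performance reported there with up to 30% outliers thus reflects the particular placement of those outliers.

## 6. CONCLUSION

Although its parameter space is compact, a principal direction has a sharp breakdown theory. At unimodal elliptical distributions with known center, the optimum for the first component depends only on $\lambda_1/\lambda_2$. It is always below 50%, and one functional attains it at all of these distributions.

Three questions remain open. We do not know whether $\epsilon_k$ is attainable for $k\ge2$, or whether $\epsilon_1$ is attainable when the center is unknown. We also have no algorithm for $T_\delta$ that is efficient in high dimensions.

## APPENDIX: PROOFS

The probability of a cone under an elliptical distribution does not depend on the radial variable, so it may be computed under $N(0,\Sigma)$. Hyperplanes are null sets, and so the probability of a cone (4) is continuous in $a_0,a_1,a_2$.

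**Lemma A.1.** Let $F$ be elliptical, and let $v\in U_k(F)$ and $w\perp U_k(F)$ be unit vectors. Then

$$F(L(v,w,\theta))\ge\frac12+\frac1\pi\arctan(\gamma_k\sin\theta),$$

with equality for $v=v_k$ and $w=\pm v_{k+1}$.

*Proof.* Put $A=v^\top\Sigma v\ge\lambda_k$ and $A'=w^\top\Sigma w\le\lambda_{k+1}$, and note that $v^\top\Sigma w=0$. The two linear forms defining $L$ have covariance $(A-A')\sin\theta/2$, and their covariance matrix has determinant $AA'$. By Sheppard's quadrant formula, they have the same sign with probability

$$\frac12+\frac1\pi\arctan\frac{(A-A')\sin\theta}{2\sqrt{AA'}}.$$

This is nondecreasing in $A/A'$. ∎

### Proof of Theorem 1

For $0\le\theta\le\pi$, let $F_\theta$ be the rotation of $F$ through the angle $\theta$ in the plane of $v_k$ and $v_{k+1}$. Denote its density by $f_\theta$ and its scatter matrix by $\Sigma_\theta$. Then $F_0=F_\pi=F$. With $u_\theta=v_k\cos\theta+v_{k+1}\sin\theta$,

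$$x^\top\Sigma_\theta^{-1}x-x^\top\Sigma^{-1}x=\big(\lambda_{k+1}^{-1}-\lambda_k^{-1}\big)\big\{(v_k^\top x)^2-(u_\theta^\top x)^2\big\}.$$

Unimodality gives $f_0\ge f_\theta$ where $|v_k^\top x|>|u_\theta^\top x|$, and $f_0\le f_\theta$ elsewhere. Applying Lemma A.1 to $F$ and to $F_\theta$ yields

$$\int\max(f_0,f_\theta)\,dx=1+\frac2\pi\arctan(\gamma_k\sin\theta). \tag{A.1}$$

Let $G_\theta$ have density proportional to $\max(f_0,f_\theta)$. It belongs to $\mathcal N_\epsilon(F)\cap\mathcal N_\epsilon(F_\theta)$ whenever (A.1) is at most $1/(1-\epsilon)$. By (2), this holds for all $\theta$ when $\epsilon=\epsilon_k$.

(a) In the basis $v_1,\dots,v_p$, the distribution $G_{\pi/2}$ is invariant under all sign changes and under the exchange of coordinates $k$ and $k+1$. If $T(G_{\pi/2})$ is defined, then it has the same invariances. It is therefore spanned by $k$ of the $v_j$, and contains both or neither of $v_k$ and $v_{k+1}$. So it contains some $v_j$ with $j>k$, and its angle with $U_k(F)$ is $\pi/2$.

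(b) Suppose that $B(T,F_\theta,\epsilon_k)<\pi/2$ for all $\theta$. The loops $\theta\mapsto F_\theta$ and $\theta\mapsto G_\theta$ are continuous in total variation. For $0\le t\le1$ we have

$$(1-t)F_\theta+tG_\theta\in\mathcal N_{\epsilon_k}(F_\theta),\qquad (1-t)G_\theta+tF\in\mathcal N_{\epsilon_k}(F).$$

These two homotopies contract the loop $F_\theta$ within the domain of $T$. The loop of subspaces $T(F_\theta)$ is thus contractible, and can be oriented continuously.

Orthogonal projection from $T(F_\theta)$ to $U_k(F_\theta)$ is an isomorphism, so the loop $U_k(F_\theta)$ can be oriented continuously too. But its basis $v_1,\dots,v_{k-1},u_\theta$ returns with reversed orientation at $\theta=\pi$, a contradiction.

(c) Choose $\theta\le\pi/2$ such that (A.1) equals $1/(1-\epsilon)$. The largest principal angle is a metric, and $\angle(U_k(F),U_k(F_\theta))=\theta$. Hence $T(G_\theta)$ is undefined or makes an angle of at least $\theta/2$ with one of these two subspaces. ∎

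### Proof of Theorem 2

The following lemma is an explicit spherical counterpart, for parallelograms, of the inequalities of Anderson (1955) and of Latała and Oleszkiewicz (1999).

**Lemma A.2.** Let $F$ be elliptical and $v=v_1$. For $q,q'\perp v$ with $\|q\|\ge1$, let

$$Q(q,q')=\{x:\ |q^\top x|<|v^\top x|,\ |q'^\top x|<|v^\top x|\}.$$

Then $F(Q(q,q'))\ge\nu(Q(q,q'))/(1-\epsilon_1)$.

*Proof.* We first compute $m(q,q')=\nu(Q(q,q'))$ for arbitrary $q,q'\perp v$. Put

$$\|q\wedge q'\|^2=\|q\|^2\|q'\|^2-(q^\top q')^2,\qquad R_\pm=\big(\|q\pm q'\|^2+\|q\wedge q'\|^2\big)^{1/2}.$$

Suppose that $q$ and $q'$ are linearly independent. On the unit sphere of $\operatorname{span}(v,q,q')$, the set $Q$ consists of a convex quadrilateral and its antipode. The inward normals of the quadrilateral, in cyclic order, are $v+q$, $v+q'$, $v-q$, $v-q'$. Its exterior angles are therefore $\ell_+,\ell_-,\ell_+,\ell_-$, where

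$$\cos\ell_\pm=\frac{1\pm q^\top q'}N,\qquad \sin\ell_\pm=\frac{R_\mp}N,\qquad N^2=(1+\|q\|^2)(1+\|q'\|^2).$$

Its area is $2\pi-2(\ell_++\ell_-)$, so $m=1-(\ell_++\ell_-)/\pi$. Hence

$$\cot\frac{\pi m(q,q')}2=\frac{\sin\ell_++\sin\ell_-}{\cos\ell_++\cos\ell_-}=\frac{R_++R_-}2. \tag{A.2}$$

By continuity, (A.2) also holds for dependent $q,q'$. For $p=2$, add an independent normal coordinate before taking the limit.

Now $F(Q(q,q'))=m(Aq,Aq')$, where $A$ is the restriction of $(\Sigma/\lambda_1)^{1/2}$ to $v^\perp$. The operator norm of $A$ is $1/s_1$. Applying $A$ multiplies $\|q\pm q'\|$ by at most $1/s_1$, and $\|q\wedge q'\|$ by at most $1/s_1^2$. Thus (A.2) gives

$$F(Q)\ge\frac2\pi\arctan\Big(s_1\tan\frac{\pi\nu(Q)}2\Big).$$

The function $t\mapsto\arctan(s_1\tan t)$ vanishes at 0 and is concave on $[0,\pi/2)$, since its derivative is $s_1/(\cos^2t+s_1^2\sin^2t)$. On $[0,\pi/4]$ it is therefore at least $(4t/\pi)\arctan s_1$. Finally, $\|q\|\ge1$ implies $\nu(Q)\le1/2$, and (2) completes the proof. ∎

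*Proof of Theorem 2.* Let $v=v_1$, and let $C$ be a $v$-cell. By (C2), $2\beta_0a_0=v+q$ with $q\perp v$. Moreover, $\|v+q\|=1/(a_0^\top v)\ge\sqrt2$, so $\|q\|\ge1$.

Put $b_j=2\beta_ja_j$ for $j=1,2$. By (C1), $b_1+b_2=v-q$ and $b_j^\top v\ge0$. We can therefore write

$$b_1=t(v-q)+h,\qquad b_2=(1-t)(v-q)-h,\qquad 0\le t\le1,\quad h\perp v.$$

Suppose first that $b_1$ and $b_2$ are nonzero. On $C$ we have $v^\top x\ne0$, and we use the coordinates $z=x/(v^\top x)-v\in v^\perp$. The cell is then given by

$$q^\top z>-1,\qquad -t(1-q^\top z)<h^\top z<(1-t)(1-q^\top z).$$

If $h=0$, then $0<t<1$ and $C=Q(q,q)$.

If $h\ne0$, consider the part of $C$ where $h^\top z>0$. It is empty for $t=1$. For $t<1$, it equals

$$\{-1<q^\top z<q'^\top z<1\},\qquad q'=q+h/(1-t).$$

This set and its image under $z\mapsto-z$ partition $Q(q,q')$ up to a null set. Both $F$ and $\nu$ are invariant under this reflection, so each gives the set half the mass of $Q(q,q')$. In the same way, the part where $h^\top z<0$ is empty or is half of $Q(q,q-h/t)$.

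In all of these cases, Lemma A.2 gives

$$F(C)\ge\nu(C)/(1-\epsilon_1). \tag{A.3}$$

This argument did not use $\nu(C)\ge1/4$. If $b_1=0$, apply it with $b_1=\tau a_1$ and $b_2=v-q-\tau a_1$, and let $\tau\downarrow0$. The case $b_2=0$ is symmetric. So (A.3) holds for every cell. By Lemma A.1 and (2), equality holds for the cell $L(v_1,v_2,\pi/2)$. ∎

### Proof of Theorem 3

Two dominant directions $u,u'$ cannot be orthogonal. Otherwise the disjoint cells $\{|u^\top x|>|u'^\top x|\}$ and $\{|u'^\top x|>|u^\top x|\}$ would both have probability greater than $1/2$. It remains to exclude a negative product, so suppose that the product is negative.

*Step 1: Coordinates.* Relabel so that $|u_2^\top u_3|$ is the largest of the three absolute inner products, and choose signs so that $u_2^\top u_3>0$. The other two inner products then have opposite signs. Changing the sign of $u_1$ and exchanging $u_2$ and $u_3$ if necessary, we arrange that

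$$u_1^\top(u_2+u_3)\ge0,\qquad u_1^\top u_2>0>u_1^\top u_3.$$

There are unit vectors $c,h,w$ with $h,w\perp c$, and angles $0<\alpha<\pi/4$ and $0\le\eta<\pi/2$, such that

$$u_2=c\cos\alpha+h\sin\alpha,\qquad u_3=c\cos\alpha-h\sin\alpha,\qquad u_1=c\sin\eta+w\cos\eta.$$

Put $\kappa=h^\top w$. The inequality $u_1^\top u_3<0$ reads

$$\tan\eta<\kappa\tan\alpha. \tag{A.4}$$

In particular, $\kappa>0$ and $\eta<\alpha$.

We also have $\eta<\pi/8$. To see this, note that

$$2\sin\eta\cos\alpha=u_1^\top(u_2+u_3)<u_1^\top u_2\le\cos2\alpha.$$

The function $\cos2\alpha/(2\cos\alpha)$ is decreasing and equals $\sin(\pi/8)$ at $\alpha=\pi/8$. This proves the claim when $\alpha\ge\pi/8$. Otherwise it follows from $\eta<\alpha$.

Now define

$$\varphi=\pi/4+\eta,\qquad a=c\sin\varphi+w\cos\varphi,\qquad b=c\sin\varphi-w\cos\varphi.$$

*Step 2: The first cell.* Let

$$C_1=C(a,a,-b)=\{x:(a^\top x)(b^\top x)<0\}.$$

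Then $\nu(C_1)=1-2\varphi/\pi>1/4$.

In the plane of $w$ and $c$, measure angles from $w$ toward $c$. The vectors $-b$, $u_1$, and $a$ lie at the angles $-\varphi$, $\eta$, and $\varphi$. Hence $a^\top u_1=1/\sqrt2$ and $-b^\top u_1=\cos(\pi/4+2\eta)>0$.

The unit vector $a'$ at the angle $\eta-\pi/4$ is a nonnegative combination of $a$ and $-b$, and $u_1=(a+a')/\sqrt2$. Thus (C1) and (C2) hold with $a_0=a$ and $\beta_0=1/\sqrt2$. So $C_1$ is a $u_1$-cell.

*Step 3: The second cell.* For $0\le\xi\le1$ we have $u_2=\beta_aa+\beta_bb+e$, where

$$\beta_a=\frac{(1-\xi)\cos\alpha}{2\sin\varphi},\qquad \beta_b=\frac{(1+\xi)\cos\alpha}{2\sin\varphi},\qquad e=h\sin\alpha+\xi w\cos\alpha\cot\varphi.$$

Note that $e\perp c$. Put $y=\kappa\sin\alpha\cot\varphi$, so that $0<y\le\sin\alpha<\cos\alpha$. The inner products

$$a^\top u_2=(\cos\alpha+y)\sin\varphi,\qquad b^\top u_2=(\cos\alpha-y)\sin\varphi,\qquad e^\top u_2=\sin^2\alpha+\xi y\cos\alpha$$

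are all positive. So $e\ne0$, and (C1) holds for the unit vectors $a$, $b$, and $e/\|e\|$.

The three numbers $\beta_a\,a^\top u_2$, $\beta_b\,b^\top u_2$, and $e^\top u_2$ add up to 1. At $\xi=0$, the last two are less than $1/2$. At $\xi=1$, the first vanishes, so one of the last two is at least $1/2$. We may therefore fix $\xi$ such that one of the last two equals $1/2$. There are two cases.

- If $e^\top u_2=1/2$, take $a_0=e/\|e\|$. Since $e\perp c$, we have $a_0^\top u_2\le\sin\alpha<1/\sqrt2$.
- If $\beta_b\,b^\top u_2=1/2$, take $a_0=b$. The projection of $u_2$ on the plane of $c$ and $w$ is $r(c\cos\eta'+w\sin\eta')$, with $0<r\le1$ and $\tan\eta'=\kappa\tan\alpha$. By (A.4), $\eta<\eta'<\pi/4$. Hence $b^\top u_2=r\sin(\pi/4+\eta-\eta')<1/\sqrt2$.

In both cases $C_2=C(a,b,e)$ satisfies (C1) and (C2) for $u_2$.

*Step 4: The third cell.* The orthogonal map $2cc^\top-I$ sends $u_2$ to $u_3$, exchanges $a$ and $b$, and sends $e$ to $-e$. Hence $C_3=C(a,b,-e)$ satisfies (C1) and (C2) for $u_3$, and $\nu(C_3)=\nu(C_2)$.

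Up to a $\nu$-null set, $C_2$ and $C_3$ partition $\{(a^\top x)(b^\top x)>0\}$. Each therefore has $\nu$-measure $\varphi/\pi\ge1/4$, and both are cells.

The three cells are disjoint, and their $\nu$-measures add up to 1. Dominance gives

$$1\ge\sum_{i=1}^3G(C_i)>\sum_{i=1}^3\nu(C_i)=1,$$

a contradiction. ∎

### Proof of Theorem 4

**Lemma A.3.** For every $G$, the functions $D(\cdot,G)$ and $S(\cdot,G)$ are lower semicontinuous.

*Proof.* For fixed $v$, the triples $(a_0,a_1,a_2)$ admitted in Definition 2 form a compact set. Indeed, consider a convergent sequence of such triples. If the coefficients $\beta_j$ were unbounded, then some convex combination of the limiting vectors would vanish. The limiting cone would be empty, whereas its $\nu$-measure is at least $1/4$. So the coefficients are bounded, and (C1) and (C2) pass to the limit.

The cones are defined by strict inequalities. By Fatou's lemma, $G(C(Oa_0,Oa_1,Oa_2))$ is jointly lower semicontinuous in the orthogonal matrix $O$ and the triple. Dividing by the continuous function $\nu(C)$ and minimizing over the compact set of triples shows that $D(Ov,G)$ is lower semicontinuous in $O$. The argument for $S$ is the same. ∎

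*Proof of Theorem 4.* (a) Suppose that $G$ has a dominant direction $u_0$. Let $\mathcal D$ be the set of dominant $v$ with $v^\top u_0>0$. By Theorem 3, the set of all dominant directions is $\mathcal D\cup(-\mathcal D)$, and $v^\top v'>0$ for all $v,v'\in\mathcal D$.

The weight in Definition 3 is even and vanishes off the dominant directions. By Lemma A.3, it is positive on a nonempty open set. Thus $V(G)=\int_{\mathcal D}vv^\top d\mu(v)$ for a finite nonzero measure $\mu$.

Let $t$ be a unit eigenvector for the largest eigenvalue $\ell$ of $V(G)$, and put $t'=\int|v^\top t|\,v\,d\mu(v)$. By the Cauchy–Schwarz inequality, $x^\top t'\le\ell$ for every unit vector $x$, so $\|t'\|\le\ell$. On the other hand,

$$\|t'\|^2=\iint|v^\top t|\,|v'^\top t|\,v^\top v'\,d\mu\,d\mu\ \ge\ \iint(v^\top t)(v'^\top t)\,v^\top v'\,d\mu\,d\mu=\ell^2.$$

Equality must hold. Because $v^\top v'>0$, we may change the sign of $t$ so that $v^\top t\ge0$ for $\mu$-almost all $v$. Then

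$$t=\ell^{-1}\int_{\mathcal D}(v^\top t)\,v\,d\mu(v) \tag{A.5}$$

is a nonnegative mixture of elements of $\mathcal D$. It follows that

$$t^\top u\ne0\quad\text{for every dominant }u. \tag{A.6}$$

No leading eigenvector is orthogonal to $u_0$, so the leading eigenspace is one-dimensional.

Equivariance is immediate from the definitions. Uniformly in $v$, the functions $D$ and $S$ are Lipschitz in $G$ with respect to $\|\cdot\|$, with constants 4 and 1. Hence $V$ is continuous. The domain $\{G:V(G)\ne0\}$ is therefore open, and the simple leading eigenspace is continuous on it.

(b) Let $\epsilon<\epsilon_1$. For all $G\in\mathcal N_\epsilon(F)$ we have $D(v,G)\ge(1-\epsilon)D(v,F)$. By Theorem 2 and Lemma A.3, the right side exceeds 1 for all $v$ within some angle $\tau>0$ of $v_1$, where $\tau$ does not depend on $G$. By (A.6), $T_\delta(G)$ is orthogonal to none of these directions. Hence $B(T_\delta,F,\epsilon)\le\pi/2-\tau$, and $\epsilon^*(T_\delta,F)\ge\epsilon_1$.

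The line $T_\delta(F)$ is invariant under $2v_1v_1^\top-I$ and is not orthogonal to $v_1$, so it equals $U_1(F)$. For unimodal $F$, optimality follows from Theorem 1(a).

(c) By Theorem 2,

$$D(v_1,G)\ge(1-\epsilon)\Big(\frac1{1-\epsilon_1}-4\Delta\Big)\ge1+\epsilon_1-\epsilon-4\Delta.$$

Together with (A.6), this proves the first assertion.

Under the second condition, $D(v_1,G)\ge1+\delta$, so $J(v_1,G)=1+S(v_1,G)$. Every $v$ with positive weight then satisfies $1+S(v,G)>(1-\delta)(1+S(v_1,G))$. By Lemma A.1, this gives

$$S(v,G)>S(v_1,G)-2\delta\ge(1-\epsilon)(1/2-\Delta)-2\delta.$$

Suppose that the line through such a $v$ makes an angle $\theta_v>0$ with $U_1(F)$. Using Lemma A.1 again,

$$S(v,G)\le G\big(|v^\top x|>|v_1^\top x|\big)\le(1-\epsilon)\Big(\frac12-\frac1\pi\arctan(\gamma_1\sin\theta_v)+\Delta\Big)+\epsilon.$$

The two displays show that every $\theta_v$ satisfies (5), and so does their supremum $\bar\theta\le\pi/2$. Take $u_0=v_1$ in part (a). Then $\mu$ is carried by the convex cone $\{x:x^\top v_1\ge\|x\|\cos\bar\theta\}$. By (A.5), $t$ belongs to this cone, so $\theta\le\bar\theta$. ∎

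### Proof of Corollary 1

Each cone (4) is a union of two intersections of three halfspaces, so these cones form a class with Vapnik–Chervonenkis dimension $O(p)$. Let $F_n$ be the empirical distribution of $x_1,\dots,x_n$. The expected uniform deviation over a class of dimension $d$ is at most an absolute constant times $\sqrt{d/n}$. By the bounded differences inequality, the deviation exceeds its expectation by more than $\sqrt{t/(2n)}$ with probability at most $e^{-t}$ (Devroye and Lugosi 2001, chaps. 2–4).

Hence $\|F_n-F\|\le K\sqrt{(p+t)/n}$ with probability at least $1-e^{-t}$. On this event, apply Theorem 4(c) with $F'=F_n$. ∎

### Proof of Theorem 5

For a $k$-dimensional subspace $U$, let $S_k(U,G)$ be the infimum of $G(L(v,w,\theta))$ over unit vectors $v\in U$ and $w\perp U$ and angles $\theta\in[\pi/4,\pi/2]$. As in Lemma A.3, it is lower semicontinuous in $U$. Call $U$ *stable* if $S_k(U,G)>1/2$.

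Any two stable subspaces $U,U'$ make an angle less than $\pi/4$. Otherwise, let $v\in U$ and $v'\in U'$ be principal vectors for the largest angle $\theta\ge\pi/4$. Then $v'=v\cos\theta+w\sin\theta$ with $w\perp U$, and likewise with the roles exchanged. The disjoint sets $\{|v^\top x|>|v'^\top x|\}$ and $\{|v'^\top x|>|v^\top x|\}$ would both have probability greater than $1/2$.

When a stable subspace exists, let $\bar P$ be the average of the orthogonal projections $P_U$, with density proportional to $(S_k(U,G)-1/2)_+$ with respect to the invariant measure on subspaces. Let $U_0$ be stable. For a unit vector $x$, the angle bound gives $x^\top\bar Px>1/2$ if $x\in U_0$, and $x^\top\bar Px<1/2$ if $x\perp U_0$. Thus $\bar P$ has $k$ eigenvalues above $1/2$ and $p-k$ below.

Define $T(G)$ to be its leading $k$-dimensional eigenspace. This functional is equivariant and continuous. Moreover, $T(G)\cap U_0^\perp=\{0\}$ for every stable $U_0$.

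Let $\epsilon<\underline\epsilon_k$. By Lemma A.1 and lower semicontinuity, all subspaces within some angle $\tau>0$ of $U_k(F)$ are stable for every $G\in\mathcal N_\epsilon(F)$. If $T(G)$ made an angle greater than $\pi/2-\tau$ with $U_k(F)$, then a rotation through less than $\tau$ would produce a stable subspace at a right angle to $T(G)$. Hence $B(T,F,\epsilon)\le\pi/2-\tau$.

The subspace $T(F)$ is invariant under reflection in $U_k(F)$ and meets $U_k(F)^\perp$ trivially, so it equals $U_k(F)$. Finally, the function $\gamma\mapsto1-(1+\frac2\pi\arctan\gamma)^{-1}$ is concave on $[0,\infty)$ and vanishes at 0. This gives $\underline\epsilon_k\ge\epsilon_k/\sqrt2$. ∎

### Proof of Theorem 6

Let $y=v_1+v_2$. For $t\ge0$, let $G_t$ be the mixture of $F$ and a point mass of size $\epsilon$ at $ty$.

If $\int\rho_j(d_W)\,dG_t\le\rho_0(\infty)/2$, then $F(d_W<c_j)\ge1-1/(2-2\epsilon)>0$. This bounds the smallest eigenvalue of $W$ from below, uniformly in $t$. The bound applies to S solutions and, because $\rho_1\le\rho_0$, to MM solutions. Since $\epsilon<1/2$, their common determinant is bounded above uniformly in $t$. Both minimizations can therefore be restricted to one compact set of positive definite matrices.

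For a given shape, the scale solving the S constraint is unique, and it is jointly continuous in the shape and $t$. So the minimal determinant is continuous in $t$. It follows that MM solutions exist, and that the pairs $(t,W)$ with $W$ an MM solution at $G_t$ form a closed set.

Let $W$ be an MM solution. Put $z=W^{-1/2}x$, $z_0=tW^{-1/2}y$, and $u(d)=\rho_1'(d)/d$. Stationarity under the determinant constraint gives, for some scalar $\kappa$,

$$(1-\epsilon)E_F\big[u(\|z\|)zz^\top\big]+\epsilon\,u(\|z_0\|)z_0z_0^\top=\kappa I. \tag{A.7}$$

Let $d^*>0$ maximize $u(d)d^2$, with maximum $M$. Taking traces in (A.7) gives $\kappa\le M/p$. Evaluating (A.7) in the direction of $z_0$ gives $\epsilon\,u(\|z_0\|)\|z_0\|^2\le\kappa$. Since $\epsilon>1/p$, no solution has $\|z_0\|=d^*$.

Consider the set of $t$ having a solution with $\|z_0\|\le d^*$, and the set of $t$ having a solution with $\|z_0\|\ge d^*$. Both sets are closed, and together they cover $[0,\infty)$. The first contains 0 and the second contains all large $t$. They therefore intersect, and some $G_t$ has two distinct solutions.

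It remains to compare the eigenvectors of these solutions. Under $F$ we have $z\sim N(0,\Gamma)$ with $\Gamma=W^{-1/2}\Sigma W^{-1/2}$. In an eigenbasis of $\Gamma$, the matrix $E_F[u(\|z\|)zz^\top]$ is diagonal. Let $f$ be the density of $z$, and let $\tilde z$ be $z$ with coordinates $i$ and $j$ exchanged. Then

$$E_F\big[u(\|z\|)(z_i^2-z_j^2)\big]=\frac12\int u(\|z\|)(z_i^2-z_j^2)\big(f(z)-f(\tilde z)\big)\,dz$$

has the sign of $\Gamma_{ii}-\Gamma_{jj}$. The two matrices thus have the same eigenspaces, in the same order.

By (A.7), $\Gamma$ is proportional to $I-\eta'z_0z_0^\top$ for some $\eta'\ge0$. Hence $W$ is proportional to $\Sigma+\eta\,yy^\top$ for some $\eta\ge0$. Two distinct solutions have the same determinant, so their values of $\eta$ differ. The first eigenvector of $\Sigma+\eta\,yy^\top$ makes the angle $\frac12\arctan\{2\eta/(\lambda_1-\lambda_2)\}$ with $v_1$, and this angle is strictly increasing in $\eta$. ∎
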